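# When a Projection Head Makes the Encoder Maximize Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining applies its loss after a projection head, but keeps the representation before the head. We determine the objective that this representation optimizes. Consider any fixed encoder architecture followed by a wide kernel head, such as a layer of random ReLUs, trained with weight decay on a finite sample. For both the spectral contrastive loss and the squared loss, we prove that globally optimal encoders asymptotically trade the norm needed to solve the task against the Rényi entropy of their own output. The balance tips at the weight decay that is statistically optimal for the head. Above it, features that the task ignores are erased. Below it, the network's output still converges to the population optimum, while the encoder maximizes entropy. The encoder then learns features that are independent of the labels or destroyed by augmentation: deep ReLU encoders become isometries, linear encoders perform PCA, and a sigmoid encoder performs ICA. Linear heads have no such effect. Finally, for linear encoders, we show that irrelevant features are also learned when every weight of a ReLU head is trained.

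## 1 Introduction

A pretrained representation is valuable when it contains more than its pretraining task requires. The standard way to obtain one is to train with a projection head and then remove it. Nonlinear heads work better than linear ones, and the encoder retains attributes that the augmentations randomize (Chen et al., 2020; Bordes et al., 2023).

Xue et al. (2024) ask why a representation that the loss never sees should be the better one. They prove that a linear head makes the encoder weight the *same* features more evenly. They also prove that a diagonal nonlinear network can retain a feature that is absent from its output. That feature must be present at initialization, however, and they observe that weight decay removes it. This leaves open whether anything in training drives an encoder *toward* features that the task does not need and, if so, toward which ones.

In this work, we identify such a force and compute it. A flexible head lowers the training loss slightly by fitting sampling noise, and it can fit more noise when its inputs are spread out. We prove that, when the noise level is homogeneous, optimal encoders asymptotically minimize

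$$
\underbrace{\Omega(\theta)}_{\text{norm needed for the task}}\;-\;\frac{c}{n\lambda^{1+\alpha}}\;\underbrace{\int q_\theta(z)^\alpha\,dz}_{\text{exponentiated Rényi entropy}} .
$$

Here $n$ is the sample size, $\lambda$ is the weight decay, $q_\theta$ is the density of the encoder's output, and $\alpha\in(0,1)$ is determined by the head. The result holds for encoders of any fixed depth and width, in both contrastive and supervised learning.

There is a polynomially wide range of $\lambda$ in which the entropy term dominates although the output does not overfit. In this range the output discards every irrelevant feature, while the encoder performs unsupervised learning on those features. For example, regression on a noisy function of one hidden source unmixes *all* the sources.

## 2 Additional Related Work

**Projection head.** Gui et al. (2023) analyze linear heads on fixed representations. Gupta et al. (2022) treat the head as part of the loss and find empirically that trained heads beat fixed ones. Ouyang et al. (2025) bound the usefulness of the encoder through mutual information, and Chaudhry (2026) shows that invariance makes the head's pullback metric singular. These works do not identify which encoder a trained nonlinear head selects. Mialon et al. (2022) show that an explicit covariance penalty after an MLP projector encourages pairwise independence before it, and they use this for linear ICA. Our mechanism needs no such penalty and already operates in scalar regression.

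**Learned features under a nonparametric head.** The closest model is that of Y. Chen et al. (2023), who compose a linear map with kernel ridge regression. They prove that, for fixed $\lambda$, its minimizers annihilate irrelevant directions. Parkinson et al. (2023) establish a low-rank bias for ReLU networks with linear input layers. We show that these conclusions reverse under noise and weaker regularization. Related effects have been observed under random labels: first layers align with principal components (Maennel et al., 2020), and useful features form below a memorizing projector (Anagnostidis et al., 2023).

**Borrowed ideas.** The link between training error and degrees of freedom is classical (Efron, 2004). So is the dependence of kernel spectra on a power of the density (Birman and Solomyak, 1970; Pauwels et al., 2018). Linsker (1988) and Bell and Sejnowski (1995) obtained PCA and ICA by maximizing entropy explicitly. Our contribution is to prove that ordinary pretraining with a head solves such a problem implicitly.

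## 3 Identifying the Objective of the Encoder

Inputs $x\in\mathbb R^d$ have law $P$, and the network $F$ has $k$ outputs.

**Definition 3.1 (Pretraining tasks).**

*Supervised learning (SL).* We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $y_i\in\mathbb R^k$ bounded, and $\hat{\mathbb E}$ is their empirical mean. The loss is $\hat{\mathcal L}(F)=\hat{\mathbb E}|F(x)-y|^2$. The *target* is $g(x)=\mathbb E[y\mid x]$.

*Contrastive learning (CL).* We observe $n$ i.i.d. positive pairs $(x_i,x_i^+)$. The two views are conditionally i.i.d. given a latent image or class, and their joint law has a bounded density with respect to $P\otimes P$. Here $\hat{\mathbb E}$ averages over both orderings of each pair. We use the empirical spectral loss (HaoChen et al., 2021),

$$
\hat{\mathcal L}(F)=-2\,\hat{\mathbb E}[F(x)^\top F(x^+)]+\big\|\hat{\mathbb E}[F(x)F(x)^\top]\big\|_F^2 .
$$

The operator $M\psi(x)=\mathbb E[\psi(x^+)\mid x]$ is compact and positive semidefinite on $L^2(P)$. Let $\rho_1\ge\rho_2\ge\cdots$ be its eigenvalues and $\psi_j$ its orthonormal eigenfunctions, and assume $\rho_k>\rho_{k+1}$. The target is $g=(\sqrt{\rho_j}\,\psi_j)_{j\le k}$.

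In both cases $g$ minimizes the population loss $\mathcal L$. It is the only minimizer, up to an orthogonal transformation in CL.

**Definition 3.2 (Encoder).** The encoders $f_\theta$ map the support of $P$ into a compact set $\mathcal Z\subset\mathbb R^m$. The parameter ranges over a compact subset $\Theta$ of a Euclidean space, and $|f_\theta(x)-f_{\theta'}(x)|\le\Lambda(x)|\theta-\theta'|$ with $\mathbb E\Lambda(x)<\infty$. The encoder penalty $R(\theta)\ge0$ is continuous.

**Definition 3.3 (Head of order $\alpha$).** Each coordinate of the head $h$ lies in a reproducing kernel Hilbert space $\mathcal H$ on $\mathcal Z$, and $\|h\|^2=\sum_j\|h_j\|_{\mathcal H}^2$. The head has *order* $\alpha\in(0,1)$ if its kernel is $\kappa(z-z')$ plus a $C^\infty$ function. Here $\kappa$ is even, continuous, compactly supported and smooth away from $0$, and its Fourier transform satisfies $\hat\kappa(\omega)\sim A|\omega|^{-m/\alpha}$ as $|\omega|\to\infty$, with $A>0$.

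Matérn kernels have this form. Our main example is the **wide ReLU head**

$$
h_j(z)=\int_{S^{m-1}\times[-\bar b,\bar b]}a_j(w,b)\,\mathrm{ReLU}(w^\top z+b)\,dw\,db,\qquad \|h_j\|_{\mathcal H}^2=\min\int a_j^2,
$$

where $\bar b>\max_{\mathcal Z}|z|$ and the minimum is over representations of $h_j$. It is an infinitely wide random ReLU layer with trained output weights. Its order is $\alpha=m/(m+3)$ (Lemma A.1).

**Training.** The encoder and the head jointly minimize

$$
J(\theta,h)=\hat{\mathcal L}(h\circ f_\theta)+\lambda\big(R(\theta)+\|h\|^2\big).
$$

### 3.1 A trade-off between norm and entropy

Let $\mu_\theta$ be the law of $f_\theta(x)$, and let $q_\theta$ be the density of its absolutely continuous part. Define the *cost* and the *volume* of an encoder by

$$
\Omega(\theta)=R(\theta)+\min\{\|h\|^2: h\circ f_\theta=g\ \text{a.s.}\},\qquad V(\theta)=\int q_\theta^\alpha .
$$

The cost is infinite if no such head exists. We call $\theta$ *sufficient* if its cost is finite. When $\mu_\theta$ has a density, $\log V/(1-\alpha)$ is its Rényi entropy. An encoder that collapses the data onto a null set has $V=0$.

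The noise enters through the following quantities:

$$
\text{SL: }\ \gamma_j=1,\ \ v_j(x)=\mathrm{Var}(y_j\mid x);\qquad\quad \text{CL: }\ \gamma_j=2\rho_j,\ \ v_j(x)=\mathrm{Var}(\psi_j(x^+)\mid x).
$$

Set

$$
c_0=\frac1{(2\pi)^m}\int\frac{A\,d\omega}{A+|\omega|^{m/\alpha}},\qquad c_-=c_0\sum_j\gamma_j^\alpha\inf v_j,\qquad c_+=c_0\sum_j\gamma_j^\alpha\sup v_j .
$$

The noise is *homogeneous* if $c_-=c_+>0$. Independent additive label noise is homogeneous. CL needs no label noise, because the randomness of the second view plays that role.

**Theorem 3.4 (Objective of the encoder).** *Suppose that the head has order $\alpha$ and that some encoder is sufficient. Let $\lambda=\lambda_n\to0$, with $n\lambda/\log n\to\infty$ and*

$$
\tau_n:=\frac1{n\lambda^{1+\alpha}}\to\tau\in[0,\infty].
$$

*Let $(\theta_n,h_n)$ be global minimizers of $J$. Almost surely, the following hold for every limit point $\theta^*$ of $(\theta_n)$.*

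1. *The output $h_n\circ f_{\theta_n}$ converges to $g$ in $L^2(P)$, up to orthogonal transformations in CL.*
2. *If $\tau<\infty$, then $\Omega(\theta^*)-\tau c_+V(\theta^*)\le\Omega(\theta)-\tau c_-V(\theta)$ for every $\theta$.*
3. *If $\tau=\infty$, then $c_+V(\theta^*)\ge c_-V(\theta)$ for every sufficient $\theta$.*

*If $\mathcal H$ is instead a finite-dimensional space of Lipschitz functions, as for a linear head, then for the same $\lambda_n$ part 1 holds and $\theta^*$ minimizes $\Omega$.*

The proof is in Appendix A.3.

**What does the encoder optimize?** With homogeneous noise $c_\pm=c$ and finite $\tau$, it minimizes exactly $\Omega-\tau cV$. The transition occurs at

$$
\lambda_*=n^{-1/(1+\alpha)},
$$

the classical rate-optimal ridge parameter for the head (Caponnetto and De Vito, 2007). For $\lambda\gg\lambda_*$, the encoder is the cheapest one that solves the task. For $(\log n)/n\ll\lambda\ll\lambda_*$, it has at least as much entropy as every encoder that solves the task. The limiting output is the same in both regimes.

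**Where does the entropy come from?** On inputs with law $\mu_\theta$, the head has about $c_0\lambda^{-\alpha}V(\theta)$ degrees of freedom. Each lowers the training loss by order $1/n$, and their total competes with the penalty $\lambda\Omega(\theta)$. A linear head has boundedly many degrees of freedom, so the penalty always wins. An analysis of the population loss cannot see this effect.

### 3.2 Which features does the encoder learn?

In this subsection the head is the wide ReLU head unless stated otherwise, and the noise is homogeneous. The conclusions hold almost surely for every limit point. Proofs are in Appendix A.4.

We start with fully connected ReLU encoders $\mathbb R^d\to\mathbb R^d$ with $L$ affine layers and any fixed widths of at least $d$. Put $R(\theta)=\sum_\ell\|W_\ell\|_F^2$. Let $\Theta$ consist of the networks with $R(\theta)\le dL$ whose pre-activations are bounded by a large constant on the support of $P$.

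**Corollary 3.5 (Deep encoders keep every feature).** *Let $P$ have a density with bounded support, and let $g$ be the restriction of a smooth function.*

1. *If $\tau=\infty$, then $f_{\theta^*}(x)=Ox+b$ on the support of $P$, with $O$ orthogonal.*
2. *Suppose that $x=(x',x'')$ has independent blocks and that $g$ depends only on $x'$. If $\tau=0$, then every first-layer weight on $x''$ is zero. The same holds for every $\tau$ with a linear head, provided some encoder is sufficient for that head.*

**The data model of Xue et al. (2024).** Their $i$-th feature is $\pm\phi_i$. Augmentation re-randomizes its sign with probability $\pi_i$ and adds noise, which we take to be uniform on a cube of half-width less than $\min_i\phi_i$. Write $s_i=\mathrm{sign}(x_i)$. A positive pair then has density $\prod_i(1+(1-\pi_i)^2s_is_i^+)$ with respect to $P\otimes P$. The eigenfunctions with nonzero eigenvalue are products $\prod_{i\in I}s_i$, with eigenvalues $\prod_{i\in I}(1-\pi_i)^2$. Hence $v_j=1-\rho_j^2$, and the noise is homogeneous whenever $\rho_k<1$.

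A feature with $\pi_i=1$ is destroyed and does not appear in $g$. Nevertheless, when $\tau=\infty$, the encoder represents it linearly and gives it the same weight as every other feature. This holds at every depth, with weight decay, and without reference to initialization.

An encoder with too few outputs must choose among the irrelevant features.

**Corollary 3.6 (PCA).** *Let $x=\Sigma^{1/2}e$, where $\Sigma\succ0$ and $e$ has a rotation-invariant density with bounded support. Let $y=Ux+\text{noise}$, where the row space $\mathcal S$ of $U$ is $\Sigma$-invariant. Take encoders $x\mapsto Wx$ with $W\in\mathbb R^{m\times d}$, $\|W\|_{\rm op}\le1$ and $\dim\mathcal S\le m\le d$. If $\tau=\infty$, then the rows of $W^*$ are orthonormal. They span $\mathcal S$ together with $m-\dim\mathcal S$ leading principal directions of $x$ in $\mathcal S^\perp$.*

The encoder also finds structure that second moments do not determine.

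**Corollary 3.7 (Uniformity and ICA).** *Let $\tau=\infty$ and $\mathcal Z=[0,1]^m$. If some sufficient encoder has uniform output on $\mathcal Z$, then so does $f_{\theta^*}$.*

*In particular, let $x=Ts$, where $T$ is invertible and $s$ has i.i.d. standard logistic coordinates, and let $y=\mathrm{sigmoid}(s_1)+\text{noise}$. Take encoders $\mathrm{sigmoid}(Wx+b)$, with $(W,b)$ in any compact set containing $(T^{-1},0)$. Then $W^*T$ is a signed permutation matrix.*

The label is independent of $s_2,\dots,s_d$, yet each of these sources receives its own neuron.

## 4 How the Effect Extends to a Fully Trained Head

The hidden weights of the head were frozen in Section 3. We now train them, using a linear encoder $W\in\mathbb R^{m\times d}$ with $m\ge d\ge2$ and a head of any width greater than $n$:

$$
F(x)=b_0+\sum_ja_j\,\mathrm{ReLU}(w_j^\top Wx+b_j),\qquad \mathcal R=\|W\|_F^2+\sum_j(a_j^2+|w_j|^2).
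$$

Let $x$ have a density on $[-1,1]^d$ that is bounded above and away from zero. Let $y=g(x)+\xi$, where $\xi$ is independent centered Gaussian noise of positive variance and $g$ is a finite sum of ReLU neurons. For example, $g(x)=x_1$ is allowed. We minimize the empirical squared loss subject to $\mathcal R\le3B^{2/3}$. Put $B_n=n^{(d+3)/(2d)}$.

**Theorem 4.1 (All directions are learned).** *For every $C_1$ there are $c,C,B_0>0$ such that, with probability tending to one, the following holds for all budgets $B_0\le B\le C_1B_n$. Every global minimizer satisfies*

$$
\sigma_d(W)\ge c\|W\|_F>0\qquad\text{and}\qquad \hat{\mathbb E}(F-g)^2\le C\,(B/B_n)^{2d/(2d+3)},
$$

*where $\sigma_d$ is the $d$-th singular value.*

Thus, for $B_0\le B\ll B_n$, the outputs on the training inputs converge to $g$, which may depend on one direction only. The encoder still weights all $d$ directions within a constant factor of each other.

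**Corollary 4.2 (Plain weight decay).** *Let $d\ge4$. For every $p>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-p$, the following holds for all $0<\lambda\le cB_n^{-2/3}$. Every global minimizer of $\hat{\mathcal L}+\lambda\mathcal R$ satisfies $\sigma_d(W)\ge c\|W\|_F>0$.*

In the regime of this corollary the head fits a constant fraction of the noise, so we make no claim about its output. Both proofs are in Appendix A.5.

## 5 Conclusion

We identified the objective that a wide nonlinear head imposes on its encoder, and the weight decay at which this objective turns from norm minimization into entropy maximization. It gives a mechanism by which an encoder acquires features that the output lacks, and by which nonlinear heads differ from linear ones.

The results have limits. They concern global minimizers, with the encoder architecture fixed as $n$ grows. Positive pairs are sampled once and reused. The volume is informative only when the encoder's output can have a density. For a fully trained head, we proved a conditioning bound for linear encoders and did not derive the exact objective. We have not measured how much of the benefit of practical heads comes from this mechanism.

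## References

- S. Anagnostidis, G. Bachmann, L. Noci, T. Hofmann. The curious case of benign memorization. ICLR, 2023.
- F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv, 2023.
- A. Bell, T. Sejnowski. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation*, 1995.
- M. Birman, M. Solomyak. Asymptotic behavior of the spectrum of weakly polar integral operators. *Izv. Akad. Nauk SSSR*, 1970.
- F. Bordes et al. Guillotine regularization. TMLR, 2023. arXiv:2206.13378.
- A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- F. Chaudhry. The geometry of projection heads: conditioning, invariance, and collapse. ICML, 2026. arXiv:2605.17180.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
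- Y. Chen, Y. Li, K. Liu, F. Ruan. A theory of feature learning in kernel models. arXiv:2310.11736, 2023.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- B. Efron. The estimation of prediction error. *JASA*, 2004.
- Y. Gui, C. Ma, Y. Zhong. Unraveling projection heads in contrastive learning. arXiv:2306.03335, 2023.
- K. Gupta et al. Understanding and improving the role of projection head in self-supervised learning. arXiv:2212.11491, 2022.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- R. Linsker. Self-organization in a perceptual network. *Computer*, 1988.
- H. Maennel et al. What do neural networks learn when trained with random labels? NeurIPS, 2020.
- P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.
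- G. Mialon, R. Balestriero, Y. LeCun. Variance covariance regularization enforces pairwise independence in self-supervised representations. arXiv:2209.14905, 2022.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- Z. Ouyang et al. Projection head is secretly an information bottleneck. ICLR, 2025. arXiv:2503.00507.
- S. Parkinson, G. Ongie, R. Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598, 2023.
- E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. NeurIPS, 2018.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.
- Y. Xue, E. Gan, J. Ni, S. Joshi, B. Mirzasoleiman. Investigating the benefits of projection head for representation learning. ICLR, 2024. arXiv:2403.11391.

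## Appendix A: Theoretical Analysis

### A.1 Degrees of freedom of the head

The first lemma is known (Bach, 2023). We include the calculation.

**Lemma A.1.** *The wide ReLU head has order $m/(m+3)$. Moreover, $\|u\|_{\mathcal H}\le C\|u\|_{H^{(m+3)/2}(\mathbb R^m)}$, where the right side is the Sobolev norm. In particular, $\mathcal H$ contains all smooth functions.*

*Proof.* For $|t|,|t'|<\bar b$,

$$
\int_{-\bar b}^{\bar b}(t+b)_+(t'+b)_+\,db=\tfrac1{12}|t-t'|^3+\text{a polynomial in }t,t'.
$$

Integrating over $w$ shows that the kernel is a polynomial plus a positive multiple of $|z-z'|^3$. A smooth cutoff of $|z|^3$ has Fourier transform asymptotic to a positive multiple of $|\omega|^{-m-3}$. This gives the order.

For Schwartz $u$, Fourier inversion in polar coordinates gives

$$
u(z)=C\int_{S^{m-1}}\Psi_w(w^\top z)\,dw,\qquad \Psi_w(t)=\int_{\mathbb R}\hat u(\varrho w)|\varrho|^{m-1}e^{i\varrho t}d\varrho .
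$$

By Plancherel, $\int\|\Psi_w\|_{H^2(\mathbb R)}^2dw\le C\|u\|^2_{H^{(m+3)/2}}$. Let $b_1=\max_{\mathcal Z}|z|$. For $|t|\le b_1$, Taylor's formula writes $\Psi_w(t)$ as an affine function plus $\int_{-b_1}^{b_1}\Psi_w''(b)(t-b)_+db$. The affine part has coefficients $O(\|\Psi_w\|_{H^2})$ and is represented by neurons with biases in $(b_1,\bar b)$. This proves the bound, which extends by density. ∎

Let $K$ be a positive semidefinite kernel, and write $K_z=K(z,\cdot)$. For a finite measure $\mu$, define

$$
T_\mu=\int K_z\otimes K_z\,d\mu(z),\qquad N_\lambda(\mu)=\operatorname{tr}\,T_\mu(T_\mu+\lambda)^{-1}.
$$

Write $V(\mu)=\int q^\alpha$, where $q$ is the density of the absolutely continuous part of $\mu$. We need a spectral asymptotic that tolerates a moving, possibly collapsing, measure.

**Lemma A.2.** *For a head of order $\alpha$ and probability measures on $\mathcal Z$, as $\lambda\to0$:*

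1. *$\sup_\mu N_\lambda(\mu)=O(\lambda^{-\alpha})$.*
2. *If $\mu_n\to\mu$ weakly and $\lambda_n\to0$, then $\limsup\lambda_n^\alpha N_{\lambda_n}(\mu_n)\le c_0V(\mu)$.*
3. *For fixed $\mu$, $\lambda^\alpha N_\lambda(\mu)\to c_0V(\mu)$.*

*Proof.* The map $T\mapsto\operatorname{tr}T(T+\lambda)^{-1}$ is monotone, concave and subadditive on positive operators. Hence $N_\lambda$ has these properties as a function of $\mu$.

*Smooth changes are negligible.* Suppose two positive semidefinite kernels differ on a compact set by a smooth function. Truncate a Fourier series of the difference at frequency $\lambda^{-\eta}$, where $0<m\eta<\alpha$. On $L^2(\mu)$, the truncated part has rank $O(\lambda^{-m\eta})$ and the remainder has trace norm $O(\lambda)$. The integral operator on $L^2(\mu)$ has the same nonzero spectrum as $T_\mu$. By monotonicity and subadditivity, the two values of $N_\lambda(\mu)$ therefore differ by $o(\lambda^{-\alpha})$, uniformly over measures of bounded mass.

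We may thus assume that $K(z,z')=\kappa(z-z')$ with $\hat\kappa\ge0$, after adding a smooth bump to $\kappa$. It also follows that $N_\lambda$ is additive up to $o(\lambda^{-\alpha})$ over measures with disjoint compact supports, because deleting the cross terms is a smooth change.

*One cube.* Let $\mu$ have mass at most $p$ on a cube $Q$. Periodize $\kappa$ on a torus whose side $\ell$ exceeds that of $Q$. This is a smooth change on $Q\times Q$. By concavity and translation invariance, $N_\lambda$ on the torus is largest for the constant density $q=p/\ell^m$. Its value there is

$$
\sum_{\omega\in(2\pi/\ell)\mathbb Z^m}\frac{q\hat\kappa(\omega)}{q\hat\kappa(\omega)+\lambda}\sim c_0\lambda^{-\alpha}q^\alpha\ell^m, \tag{1}
$$

by a Riemann sum. Letting $\ell$ decrease to the side of $Q$ gives

$$
\limsup_{\lambda\to0}\ \lambda^\alpha\sup_\mu N_\lambda(\mu)\le c_0\,p^\alpha|Q|^{1-\alpha}. \tag{2}
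$$

This proves part 1.

*Upper bound.* Take a grid of cubes with $\mu$-null boundaries. Then $\mu_n(Q)\to\mu(Q)$ for each cube. Subadditivity and (2) bound the limit superior in part 2 by

$$
c_0\sum_Q\mu(Q)^\alpha|Q|^{1-\alpha}=c_0\int\bar q^\alpha,\qquad\text{where }\bar q=\mu(Q)/|Q|\text{ on }Q.
$$

As the mesh shrinks, $\bar q\to q$ almost everywhere by the differentiation theorem for measures. The functions $\bar q^\alpha$ are bounded in $L^{1/\alpha}$ on a bounded set, so they are uniformly integrable. Part 2 follows.

*Lower bound.* A torus with twice the side of $Q$ consists of $2^m$ translates of $Q$. Subadditivity and (1) therefore give the lower bound in part 3 for a constant density on $Q$. Additivity extends it to step densities $q'$ on finitely many disjoint closed cubes. For general $\mu$, we have $q'dz\le\mu+(q'-q)_+dz$, so (2) gives

$$
\liminf\lambda^\alpha N_\lambda(\mu)\ge c_0\int(q')^\alpha-C\|q'-q\|_1^\alpha .
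$$

Let $q'\to q$ in $L^1$, with supports in a fixed cube. ∎

### A.2 Concentration

Write $\lambda_j=\lambda/\gamma_j$ and $\delta=\lambda+\lambda^{-\alpha}/n=\lambda(1+\tau_n)$. Then $\delta\to0$ and $(\log n)/n=o(\lambda)$.

Fix $\varepsilon\in(0,1/4)$. Let $\mathcal E\subset L^2(P)$ be the span of the $g_j$ in SL, and the span of the $\psi_i$ with $\rho_i>\varepsilon\rho_k$ in CL. It is a finite-dimensional space of bounded functions that contains each $g_j$. Let $\Pi$ be the orthogonal projection onto it.

Given $\theta$, a pair $u=(h,\varphi)\in\mathcal H\oplus\mathcal E$ represents the function $u(x)=h(f_\theta(x))-\varphi(x)$. We give pairs the Hilbert norms

$$
\|u\|_{(j)}^2=\mathbb E\,u(x)^2+\lambda_j\big(\|h\|_{\mathcal H}^2+\|\varphi\|_2^2\big).
$$

These norms are equivalent for different $j$, and $|u(x)|\le C\lambda^{-1/2}\|u\|_{(j)}$. We identify $\mathcal H$ with $\mathcal H\oplus0$.

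Put $\xi_j=y_j-g_j(x)$ in SL and $\xi_j=g_j(x^+)/\rho_j-g_j(x)$ in CL. These variables are bounded, and $\mathbb E[\xi_j\mid x]=0$. For a closed subspace $\mathcal U$ of pairs, define

$$
\zeta_j(\mathcal U)=\sup\{\hat{\mathbb E}[u(x)\xi_j]:u\in\mathcal U,\ \|u\|_{(j)}\le1\}.
$$

**Lemma A.3.** *For each $n$, fix a deterministic family of $n^{O(1)}$ choices of $(\theta,\mathcal U)$. Almost surely, uniformly over this family:*

1. *For all pairs $u,u'$, $|(\hat{\mathbb E}-\mathbb E)[u(x)u'(x)]|\le o(1)\|u\|_{(j)}\|u'\|_{(j)}$. In CL the same holds for $u(x)u'(x^+)$.*
2. *If $\dim\mathcal U=O(1)$, then $\zeta_j(\mathcal U)=o(\sqrt\lambda)$.*
3. *With $N=N_{\lambda_j}(\mu_\theta)$,*

$$
(\inf v_j)\,N/n-o(\delta)\le\gamma_j\zeta_j(\mathcal H)^2\le(\sup v_j)\,N/n+o(\delta).
$$

*Proof.* Let $\Phi(x)$ represent evaluation at $x$ for the norm $\|\cdot\|_{(j)}$. Then $|\Phi|^2\le b:=C/\lambda$ and $\mathbb E\,\Phi\otimes\Phi\preceq I$. Below we take $t$ to be a large multiple of $\log n$, and then apply a union bound and the Borel–Cantelli lemma.

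The operator Bernstein inequality (Minsker, 2017) implies the following. If i.i.d. self-adjoint operators satisfy $\|Y\|\le b$, $\|\mathbb EY^2\|\le b$ and $\operatorname{tr}\mathbb EY^2\le b^2$, then their mean is within $C(\sqrt{bt/n}+bt/n)$ of $\mathbb EY$, except with probability $Cbe^{-t}$. The hypotheses hold for $\Phi(x)\otimes\Phi(x)$ and for the symmetrization of $\Phi(x)\otimes\Phi(x^+)$. Since $bt/n\to0$, part 1 follows.

Now project $\Phi$ onto $\mathcal U$, keeping the same notation. Then $\zeta=\zeta_j(\mathcal U)$ is the norm of the mean of $n$ independent copies of a centered vector $X$. In SL, $X=\Phi(x)\xi_j$. In CL, $X$ is the average of this expression over the two orderings. We have $|X|\le C\sqrt b$, and $\mathbb E\langle e,X\rangle^2\le C$ for every unit vector $e$. Talagrand's inequality (Massart, 2000, Theorem 4) gives, for every $\eta>0$,

$$
\Pr\Big(|\zeta-\mathbb E\zeta|>\eta\,\mathbb E\zeta+C\sqrt{t/n}+C_\eta\sqrt b\,t/n\Big)\le2e^{-t}.
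$$

The last two terms in the threshold are $o(\sqrt\lambda)$. Integrating the tail also compares $\mathbb E\zeta$ with $(\mathbb E\zeta^2)^{1/2}$. Hence

$$
\zeta=(1+o(1))\sqrt{\mathbb E|X|^2/n}+o(\sqrt\lambda).
$$

Part 2 follows from $\mathbb E|X|^2\le C\dim\mathcal U$.

For $\mathcal U=\mathcal H$ we have $\mathbb E|\Phi|^2=N$. In SL, $\gamma_j\mathbb E|X|^2=\mathbb E[v_j|\Phi|^2]$. In CL, $\mathbb E[\xi_j^2\mid x]=v_j/\rho_j$, so the same identity holds up to a cross term between the two orderings. Because the pair density is bounded, this term is at most

$$
C\big(\mathbb E_{P\otimes P}\langle\Phi(x),\Phi(x')\rangle^2\big)^{1/2}=C\|\mathbb E\,\Phi\otimes\Phi\|_{\rm HS}\le C\sqrt N .
$$

Lemma A.2 gives $N/n=O(\delta)$, and thus $\sqrt N/n=o(\delta)$. This proves part 3. ∎

### A.3 Proof of Theorem 3.4

Direct expansion gives

$$
\hat{\mathcal L}(g+u)-\hat{\mathcal L}(g)=\sum_j\gamma_j\hat{\mathbb E}[u_j^2-2u_j\xi_j]+\mathrm{Rem}(u). \tag{3}
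$$

In SL the remainder is zero. In CL it is

$$
\mathrm{Rem}(u)=-2\hat{\mathbb E}[u(x)^\top u(x^+)]+\|S+\Delta\|_F^2-\|\Delta\|_F^2,
$$

where

$$
S=\hat{\mathbb E}[gu^\top+ug^\top+uu^\top],\qquad \Delta=\hat{\mathbb E}[gg^\top]-\mathrm{diag}(\rho_1,\dots,\rho_k).
$$

By Hoeffding's inequality, $\|\Delta\|_F^2=o(\lambda)$ almost surely.

**Step 1: an upper bound on the minimum.** Fix a sufficient $\theta$, and let $h^0$ attain its cost. Let $u_j\in\mathcal H$ represent the functional $u\mapsto\hat{\mathbb E}[u\xi_j]$ in the norm $\|\cdot\|_{(j)}$. Then

$$
\hat{\mathbb E}[u_j\xi_j]=\|u_j\|_{(j)}^2=\zeta_j(\mathcal H)^2=O(\delta).
$$

For any deterministic $u'\in\mathcal H$, Lemma A.3(2) gives

$$
\langle u',u_j\rangle_{(j)}=\hat{\mathbb E}[u'\xi_j]=o(\sqrt\lambda)\,\|u'\|_{(j)}.
$$

The functionals $\lambda\langle h_j^0,\cdot\rangle_{\mathcal H}$ and $\mathbb E[g_i\,\cdot\,]$ have dual norms $O(\sqrt\lambda)$ and $O(1)$. Taking $u'$ to be their representers yields

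$$
\lambda\langle h^0_j,u_j\rangle_{\mathcal H}=o(\lambda),\qquad \mathbb E[g_iu_j]=o(\sqrt\lambda).
$$

Lemma A.3(1) now gives $S=o(\sqrt\delta)$. Since $M\succeq0$, it also gives $\mathrm{Rem}(u)\le o(\delta)$. Evaluate $J$ at $(\theta,h^0+u)$, and use (3), Lemma A.3(3) and Lemma A.2(3):

$$
\begin{aligned}
\min J-\hat{\mathcal L}(g)&\le\lambda\Omega(\theta)-\sum_j\gamma_j\zeta_j(\mathcal H)^2+o(\delta)\\
&\le\lambda\big[\Omega(\theta)-\tau_nc_-V(\theta)\big]+o(\delta).
\end{aligned}\tag{4}
$$

It suffices to have (4) for countably many $\theta$ whose values $(\Omega,V)$ are dense among those of sufficient encoders. Thus one null set serves for all comparisons.

**Step 2: convergence of the output.** Write $h=h_n$, $F=h\circ f_{\theta_n}$ and $t=\hat{\mathbb E}|F|^2$. We have $\hat{\mathcal L}(F)\ge t/2-C$ in SL and $\hat{\mathcal L}(F)\ge t^2/k-2t$ in CL. Comparison with the zero head gives $t+\lambda\|h\|^2=O(1)$.

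The map $z\mapsto K_z$ is Hölder continuous and $\|h\|=O(\sqrt n)$. Also, almost surely, $\Lambda\le n^3$ at all sample points for large $n$. We may therefore move $\theta_n$ to a deterministic net of $\Theta$ with $n^{O(1)}$ points. This changes $J$ by $o(\lambda)$, changes $F$ by $o(1)$ in $L^2(P)$, and preserves the limit points. From now on $\theta_n$ lies in this net, so Lemma A.3 applies to it.

Lemma A.3(1) gives $\mathbb E|F|^2=O(1)$, and then $\hat{\mathcal L}(F)=\mathcal L(F)+o(1)$. By (4),

$$
\mathcal L(F)+\lambda\|h\|^2\le\mathcal L(g)+o(1).
$$

Hence $\lambda\|h\|^2\to0$, and the outputs form a minimizing sequence for $\mathcal L$. In SL this proves part 1.

In CL, take any subsequence along which $F$ converges weakly to some $F_\infty$ and $\mathbb E[FF^\top]$ converges to some matrix $G$. The first term of $\mathcal L$ converges because $M$ is compact. Moreover $G\succeq\mathbb E[F_\infty F_\infty^\top]$. If these matrices were different, $\mathcal L(F_\infty)$ would be below the minimum. So they are equal, the convergence is strong, and $F_\infty$ is a minimizer. This proves part 1.

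In CL we now apply to $h$ the orthogonal transformation that minimizes $\|F-g\|_2$. This leaves $J$ unchanged. With $u=F-g$, it makes $\Gamma=\mathbb E[ug^\top]$ symmetric.

**Step 3: reduction to a quadratic problem.** Let $u_j^\perp$ be the pair $(h_j,\Pi F_j)$, which represents $u_j-\Pi u_j$. Put

$$
\nu^2=\|\Pi u\|_2^2+\sum_j\|u_j^\perp\|_{(j)}^2 .
$$

By Step 2, $\nu\to0$. We claim that, for some constant $c'>0$,

$$
\sum_j\gamma_j\hat{\mathbb E}u_j^2+\mathrm{Rem}(u)\ge c'\|\Pi u\|_2^2+(1-\varepsilon)\sum_j\gamma_j\mathbb E(u_j^\perp)^2-o(\nu^2)-o(\lambda). \tag{5}
$$

In SL this is immediate from Lemma A.3(1). In CL, that lemma gives $S=2\Gamma+o(\nu)$. Since $\|S+\Delta\|_F^2\ge\frac12\|S\|_F^2-\|\Delta\|_F^2$, the left side of (5) is at least

$$
2\sum_j\langle u_j,(\rho_j-M)u_j\rangle_{L^2(P)}+\|\Gamma\|_F^2-o(\nu^2)-o(\lambda).
$$

Split this expression along the eigenspaces of $M$.

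- The components along $\psi_1,\dots,\psi_k$ contribute $2\sum_{i,j\le k}(\rho_j/\rho_i-1)\Gamma_{ji}^2$ to the first term. This is nonnegative because $\Gamma$ is symmetric. The term $\|\Gamma\|_F^2$ is at least $\rho_k$ times their squared norm.
- The other components in $\mathcal E$ have coefficients at least $2(\rho_k-\rho_{k+1})$.
- The component of $u_j$ orthogonal to $\mathcal E$ has coefficient at least $2(\rho_j-\varepsilon\rho_k)\ge(1-\varepsilon)\gamma_j$.

This proves (5).

By Lemma A.3(2), $|\hat{\mathbb E}[(\Pi u_j)\xi_j]|\le o(\sqrt\lambda)\|\Pi u_j\|_2$. The term $c'\|\Pi u\|_2^2$ absorbs this at a cost of $o(\lambda)$. Adding the penalty to (3), we obtain for large $n$

$$
J-\hat{\mathcal L}(g)\ge\lambda R(\theta_n)+\sum_j\gamma_j\Big[(1-2\varepsilon)\|u_j^\perp\|_{(j)}^2-2\hat{\mathbb E}[u_j^\perp\xi_j]\Big]-\lambda\|\Pi F\|_2^2-o(\lambda). \tag{6}
$$

**Step 4: separating norm from entropy.** Decompose $u_j^\perp=u_j'+u_j''$ orthogonally for $\|\cdot\|_{(j)}$, with $u_j'\in\mathcal H$. The orthogonal complement of $\mathcal H$ has dimension $\dim\mathcal E$ and is deterministic for each point of the net. Thus Lemma A.3(2) applies to $u_j''$. Completing squares, the bracket in (6) is at least

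$$
(1-3\varepsilon)\|u_j''\|_{(j)}^2-\frac{\zeta_j(\mathcal H)^2}{1-2\varepsilon}-o(\lambda).
$$

We have $u_j''=(h_j'',\Pi F_j)$ for some $h_j''\in\mathcal H$. Set

$$
A_n=\|h''\|^2+\lambda^{-1}\sum_j\gamma_j\big\|h_j''\circ f_{\theta_n}-\Pi F_j\big\|_2^2 .
$$

Since $\Pi F\to g$, (6) becomes

$$
J-\hat{\mathcal L}(g)\ge\lambda\big[R(\theta_n)+(1-3\varepsilon)A_n-3\varepsilon\|g\|_2^2\big]-\frac{\sum_j\gamma_j\zeta_j(\mathcal H)^2}{1-2\varepsilon}-o(\lambda). \tag{7}
$$

Pass to a subsequence with $\theta_n\to\theta^*$. Then $\mu_{\theta_n}\to\mu_{\theta^*}$ weakly, so Lemmas A.2(2) and A.3(3) give

$$
\sum_j\gamma_j\zeta_j(\mathcal H)^2\le\lambda\tau_nc_+V(\theta^*)+o(\delta).
$$

We also have $\liminf A_n\ge\Omega(\theta^*)-R(\theta^*)$. To see this, suppose that the limit inferior is finite, and take a further subsequence attaining it along which $h''$ converges weakly to some $h^*$. Bounded subsets of $\mathcal H$ are equicontinuous, so the convergence is uniform on $\mathcal Z$. The second term of $A_n$ then forces $h^*\circ f_{\theta^*}=g$ almost surely. Finally, $\|h^*\|^2\le\liminf A_n$.

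Compare (7) with (4), divide by $\delta$, and let $n\to\infty$. Then let $\varepsilon\to0$ along a sequence. This gives part 2 when $\tau<\infty$. When $\tau=\infty$, it gives part 3, using only $A_n\ge0$.

If $\mathcal H$ is finite-dimensional, Lemma A.3(2) gives $\zeta_j(\mathcal H)^2=o(\lambda)$. The same proof then applies with $\delta=\lambda$ and no volume term. ∎

### A.4 Features of the optimal encoder

**Proof of Corollary 3.5.** Let $p$ be the density of $P$, and put $\mathcal J=|\det Df_\theta|$. Almost everywhere,

$$
Df_\theta=W_LD_{L-1}\cdots D_1W_1,
$$

where $D_\ell(x)$ is the diagonal indicator of the positive pre-activations. The singular value inequality for products and the AM–GM inequality give

$$
\mathcal J\le\prod_\ell\prod_{i\le d}\sigma_i(W_\ell)\le\Big(\frac{R(\theta)}{dL}\Big)^{dL/2}\le1. \tag{8}
$$

By the area formula, $q_\theta(z)$ is the sum of $p/\mathcal J$ over the preimages of $z$ with $\mathcal J>0$. Since $t\mapsto t^\alpha$ is subadditive,

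$$
V(\theta)\le\int p^\alpha\mathcal J^{1-\alpha}\le\int p^\alpha .
$$

A translation of the data into the positive orthant belongs to $\Theta$ and attains this bound. It is sufficient by Lemma A.1. Theorem 3.4(3) therefore forces $\mathcal J=1$ almost surely at $\theta^*$.

Equality in (8) means that each $W_\ell$ has exactly $d$ nonzero singular values, all equal to one. So $Df_{\theta^*}$ is a product of contractions with determinant $\pm1$. It is therefore an isometry, and so is each partial product. The partial product $W_\ell D_{\ell-1}\cdots W_1$ has the same range as $W_\ell$, and $D_\ell$ preserves norms on this range. Hence $D_\ell(x)W_\ell=W_\ell$ almost surely.

Every hidden neuron with nonzero incoming weights is thus almost surely active, and the other neurons are constant. By continuity, $f_{\theta^*}$ agrees with a single affine isometry on the support. This proves part 1.

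In part 2, $\theta^*$ minimizes $\Omega$. Let $h$ attain its cost. By Fubini's theorem, some $x_0''$ in the support satisfies $h(f_{\theta^*}(x',x_0''))=g(x')$ for almost every $x'$. Absorb $x_0''$ into the first bias and delete the weights on $x''$. The new network lies in $\Theta$ and computes $g$ with the same head. Its cost is strictly smaller unless the deleted weights were zero. ∎

**Proof of Corollary 3.6.** By rotation invariance and a change of variables,

$$
V(W)=C\det(W\Sigma W^\top)^{(1-\alpha)/2}.
$$

Every $W$ whose row space contains $\mathcal S$ is sufficient. So $V(W^*)>0$, and $W^*$ has full row rank. For such matrices,

$$
\mathbb E[x\mid Wx]=\Sigma W^\top(W\Sigma W^\top)^{-1}Wx,
$$

which is continuous in $W$. Theorem 3.4(1) gives $Ux-\mathbb E[Ux\mid W_nx]\to0$ in $L^2$. Hence the row space of $W^*$ contains $\mathcal S$.

It follows that $W^*$ maximizes $\det(W\Sigma W^\top)$ among contractions whose row space contains $\mathcal S$. For a fixed row space, the maximum requires orthonormal rows. The determinant is then $\det(\Sigma|_{\mathcal S})$ times the determinant of a compression of $\Sigma|_{\mathcal S^\perp}$. By eigenvalue interlacing, the latter is maximal exactly on leading principal subspaces. ∎

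**Proof of Corollary 3.7.** On the unit cube, Jensen's inequality gives $V\le1$, with equality only for the uniform law. The first claim follows from Theorem 3.4(3).

The encoder $(T^{-1},0)$ is sufficient and has uniform output. Hence $W^*Ts+b^*$ has i.i.d. standard logistic coordinates. Comparing covariances shows that $W^*T$ is orthogonal. An orthogonal matrix that maps independent non-Gaussian variables to independent variables is a signed permutation (Comon, 1994). ∎

### A.5 Analysis for the fully trained head

Constants may depend on $d$, the data distribution and $C_1$. We identify a function with the vector of its values at the $n$ inputs, and write $\xi\in\mathbb R^n$ for the noise. Norms and inner products of these vectors are Euclidean. Minimizing the loss is equivalent to maximizing

$$
\mathrm{Gain}(F)=2\langle\xi,F-g\rangle-|F-g|^2 .
$$

A *unit neuron* is a function $\mathrm{ReLU}(w^\top x+b)$ with $|w|=1$. For a unit vector $e$, let $\mathcal A(e,\beta)$ be the set of unit neurons with $|w^\top e|\le\beta$.

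With probability tending to one, every slab of width $t\ge n^{-2/3}$ contains $O(nt)$ inputs. This follows from Chernoff's bound on a polynomial-size net of slabs. We work on this event.

**Lemma A.4.** *Let $n^{-2/3}\le t\le\beta\le1$. There is a subspace $E\subset\mathbb R^n$ of dimension $O(\beta t^{-d})$, containing the constants, with the following property. For every orthogonal projection $Q$ with $QE=0$, conditionally on the inputs,*

$$
\Pr\Big(\sup_{a\in\mathcal A(e,\beta)}|\langle Q\xi,a\rangle|\le C\sqrt n\,t^{3/2}\Big)\ge\exp(-C\beta t^{-d}).
$$

*Proof.* Partition the cube using $O(\beta t^{-d})$ boxes with side $t/\beta$ along $e$ and side $t$ in the orthogonal directions. Let $E$ consist of the functions that are affine on each cell. Neurons with $|b|>\sqrt d$ lie in $E$. Cover the remaining parameters $(w,b)$ by $O(\beta t^{-d})$ pieces of diameter $t$.

Fix a piece. Let $I$ be the set of inputs in cells on which some neuron of the piece is not affine. Each $w^\top x$ varies by $O(t)$ on a cell. Hence $I$ lies in a slab of width $O(t)$, and $|I|=O(nt)$.

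For neurons $a,a'$ of the piece, $a-a\mathbf 1_I\in E$. Therefore

$$
|Qa|\le Ct\sqrt{nt},\qquad |Q(a-a')|\le C\sqrt{nt}\;|(w,b)-(w',b')| .
$$

Dudley's entropy bound shows that the expected supremum of $|\langle Q\xi,a\rangle|$ over the piece is $O(\sqrt n\,t^{3/2})$. So the required bound holds on this piece with probability at least $1/2$.

Each of these events is a symmetric convex set of vectors $\xi$. By the Gaussian correlation inequality (Royen, 2014), the probability of an intersection of such sets is at least the product of their probabilities. ∎

**Proof of Theorem 4.1.** Define $r$ and $D$ by

$$
D=r^{-d}=B\sqrt n\,r^{3/2}.
$$

Then $D/n=(B/B_n)^{2d/(2d+3)}$. For $1\le B\le C_1B_n$, we have $r\to0$, $nr^d\ge c$ and $D\ge n^{d/(2d+3)}$. Each estimate below fails with probability $O(e^{-cD})$. A union bound over dyadic budgets, together with the nesting of the constraint sets, makes the estimates simultaneous in $B$.

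*An isotropic encoder gains order $D$.* Place order $D$ disjointly supported smooth bumps $\varphi_j$ in the cube. Each is a translate of $\varphi(x/r)$, where $\varphi$ is supported in the open unit ball and equals one on the ball of radius $1/2$.

With probability bounded below, the inner ball of a bump contains at least $cnr^d$ inputs. These counts are negatively associated, so Chernoff's bound shows that a constant fraction of the bumps satisfy $|\varphi_j|^2\ge cnr^d$. Keep only those bumps.

The variables $G_j=\langle\xi,\varphi_j\rangle/|\varphi_j|$ are i.i.d. Gaussian, so $\sum_jG_j^2\asymp D$. For a small constant $\varepsilon_0$, put $u=\varepsilon_0\sum_jG_j\varphi_j/|\varphi_j|$. Then

$$
\mathrm{Gain}(g+u)=(2\varepsilon_0-\varepsilon_0^2)\sum_jG_j^2\ge c_1D. \tag{9}
$$

Disjointness of the supports, and interpolation between integer Sobolev orders, give

$$
\|u\|_{H^{(d+3)/2}}\le Cr^{-(d+3)/2}\|u\|_{L^2}\le C\varepsilon_0r^{-(d+3)/2}\sqrt{D/n}=C\varepsilon_0B .
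$$

Choose $\varepsilon_0$ small and $B_0$ large. By Lemma A.1 and Cauchy–Schwarz, $g+u$ is then a mixture of unit neurons of total absolute weight at most $B/\sqrt d$. By Carathéodory's theorem, $n+1$ neurons reproduce its values at the inputs. Take $W$ proportional to an isometry with $\|W\|_F=B^{1/3}$, and balance $|a_j|=|w_j|$. This network meets the budget, so the optimal gain is at least $c_1D$.

*An ill-conditioned encoder gains less.* By AM–GM, the budget implies $\|W\|_F\sum_j|a_j||w_j|\le B$. Let $\eta,\varepsilon$ be small constants, and suppose that $\sigma_d(W)\le\varepsilon^2\|W\|_F$. Choose $e$ from a fixed finite net of the sphere, within $\varepsilon$ of a least right singular vector of $W$.

Neurons with $|W^\top w_j|>\varepsilon\|W\|_F|w_j|$ are multiples of members of $\mathcal A(e,2\varepsilon)$. Their total weight is at most $B$. The other neurons are constants or multiples of unit neurons, with total weight at most $\varepsilon B$. If $B_0$ is large, $g$ also has total weight at most $\varepsilon B$.

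Apply Lemma A.4 twice, with $(\beta,t)=(2\varepsilon,\eta r)$ and with $(\beta,t)=(1,r/\eta)$. Let $Q$ project onto the orthogonal complement of the sum of the two subspaces. Put

$$
\chi=C(\varepsilon\eta^{-d}+\eta^d)D .
$$

That sum has dimension at most $\chi$. By Gaussian correlation, the set $\mathcal K$ of noise vectors satisfying both bounds has probability at least $e^{-\chi}$. Gaussian concentration then shows that, except with probability $2e^{-\chi}$, both $\mathrm{dist}(\xi,\mathcal K)$ and $|\xi-Q\xi|$ are $O(\sqrt\chi)$.

Let $\xi'$ be the image under $Q$ of the point of $\mathcal K$ nearest to $\xi$. Then $|\xi-\xi'|^2\le C\chi$, and $\xi'$ is orthogonal to the constants. Moreover,

$$
\langle\xi',F-g\rangle\le C\sqrt n\,\big[B(\eta r)^{3/2}+2\varepsilon B(r/\eta)^{3/2}\big].
$$

It follows that

$$
\begin{aligned}
\mathrm{Gain}(F)+\tfrac12|F-g|^2&\le2\langle\xi',F-g\rangle+2|\xi-\xi'|^2\\
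&\le CD\big(\eta^{3/2}+\varepsilon\eta^{-3/2}+\varepsilon\eta^{-d}+\eta^d\big).
\end{aligned}
$$

Choose $\eta$ and then $\varepsilon$ so that the right side is less than $c_1D$. By (9), $F$ is not optimal. This argument includes the case $W=0$, so it proves the first claim.

*The output.* For arbitrary $W$, repeat the argument using only $(\beta,t)=(1,r)$. This gives

$$
\mathrm{Gain}(F)+\tfrac12|F-g|^2\le CD. \tag{10}
$$

An optimal network has nonnegative gain, so $\hat{\mathbb E}(F-g)^2\le CD/n$. ∎

**Proof of Corollary 4.2.** A penalized minimizer also solves the constrained problem for its own budget $B$. It suffices to show that $B_0\le B\le C_1B_n$.

Let $r_i$ be the smaller of $n^{-1/d}$ and the distance from $x_i$ to the nearest other input. With $u=\sum_i\xi_i\varphi((x-x_i)/r_i)$, the function $g+u$ interpolates the data. The density bound gives $\Pr(r_i<t)\le Cnt^d$ for $t\le n^{-1/d}$. Since $d>3$ and the $\xi_i$ are independent and centered,

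$$
\mathbb E\|u\|^2_{H^{(d+3)/2}}\le Cn\,\mathbb Er_1^{-3}\le Cn^{1+3/d}=CB_n^2 .
$$

By Markov's inequality and the construction above, with probability at least $1-p/2$ some interpolating network has budget at most $C_1B_n$, where $C_1$ depends on $p$. A penalized minimizer cannot have a larger norm than an interpolant. Hence $B\le C_1B_n$.

By (10), networks with budget at most $B_0$ have gain $o(n)$. By (9), some network with budget $B_n$ has gain at least $c_1n$, and its penalty is at most $3\lambda B_n^{2/3}\le3c$. If $3c<c_1/2$, this network has the smaller objective. Hence $B>B_0$, and Theorem 4.1 applies. ∎
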